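# The Price of Disentanglement in Multi-view Learning: A Graph-theoretic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic multi-view methods encode each view into a common and a unique component, and regard a representation as ideal when all components are independent. Generalization bounds have been proposed for such representations, but how well they can reconstruct the data has not been determined. For scalar Gaussian views with any nonsingular covariance, we prove that the least total squared error, over all nonlinear stochastic encoders, equals the weight of a minimum vertex cover of the correlation graph. The strength of the correlations plays no role. In particular, $m$ pairwise correlated views of equal variance lose a fraction $1-1/m$ of their variance. For vector views with separable covariance, the retained variance lies between a subspace packing number and the Lovász number. It equals the former under weak correlation, and its supremum over dimensions is uncomputable. We also bound the loss under approximate independence, and show that extracting the whole Gács–Körner common part can increase the error by an unbounded factor. For two views, we give a sharp spectral bound that needs no Gaussian assumption, and we determine within a factor $\sqrt2$ how widely canonical correlations must spread before nonlinear encoders can beat linear ones.

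## 1 Introduction

Different views of an object are often correlated without having any feature exactly in common. Two microphones record one voice with different noise, and two assays measure one cell with different errors. A prominent approach to multi-view learning nevertheless splits the views into a component $C$, computable from every view, and unique components $U^{(1)},\dots,U^{(m)}$. Each view is then reconstructed from $(C,U^{(j)})$ [1, 2, 3].

Zhang et al. [2] train such representations by maximizing the entropy of $C$ and penalizing the total correlation $\mathrm{TC}(C,U^{(1)},\dots,U^{(m)})$. Wen et al. [1, Theorem 4.1 and Remark 4.2] support this design with a bound on the generalization gap for reconstruction. Their ideal representation has a maximal common part and zero total correlation. A bound on the gap, however, leaves the risk itself open. We therefore ask:

> *What is the smallest reconstruction risk of a maximally disentangled representation?*

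One might expect weak dependence to be cheap to remove, especially with arbitrary nonlinear encoders. We show that it can be as expensive as strong dependence. Our contributions are as follows.

- We find the optimal risk for every nonsingular Gaussian law of scalar views. It is attained by keeping an independent set of views and discarding the rest. For vector views with separable covariance, we obtain exact answers for perfect graphs and for weak correlations, and prove uncomputability in general.
- We bound the total correlation needed to exceed this optimum. We also solve the problem for arbitrary Gaussian views that share a coordinate, where it can pay to leave part of that coordinate out of $C$.
- We prove a sharp bound for two views in terms of their canonical functions. Two nonlinear constructions show that some spectral condition is necessary for linear encoders to be optimal.

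**Table 1.** Optimal total squared error at zero total correlation.

| Views | Optimal error | Theorem |
|---|---|---|
| Scalar Gaussian | Minimum-weight vertex cover | 4.1 |
| Covariance $R\otimes I_d$, perfect graph | $d(m-\alpha(G))$ | 4.4 |
| Covariance $R\otimes I_d$, weak correlation | $d(m-\alpha_d(G))$ | 4.4 |
| Gaussian with a shared coordinate | A semidefinite program | 4.8 |
| Two whitened Gaussian views, $\sigma_d\ge\sigma_1^2$ | $d$ | 4.11 |

## 2 Related work

**Disentanglement of Dependent Data.** The common and unique decomposition in [1, 2, 3] builds on Gács and Körner [4]. Wang et al. [5] study relaxed information criteria for cases where a clean separation is unavailable. The closest impossibility result is that of Funke et al. [6]: independent codes cannot both preserve two dependent attributes completely. They also solve a bivariate linear example whose encoder sees both coordinates. Hu and Chen [7] give a conditional version of the qualitative statement. These results do not determine the loss of separate nonlinear encoders.

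**Information under Independence Constraints.** He, Sandomirskiy and Tamuz [8] study independent signals about one state and prove budget inequalities for their informativeness. Their signals may be generated jointly, whereas ours are computed separately from different views. Theorem 4.8 shows that this distinction changes the answer. Calmon et al. [9] analyze perfect privacy through canonical functions, with one encoder whose output must be independent of a given variable. Here every encoder is optimized.

**Spectral and Graph Methods.** Hermite expansions and entrywise matrix powers have been used to study nonlinear transformations of Gaussian correlation matrices [10, 11]. We combine these tools with the mass-shifting argument of Motzkin and Straus [12] and its connection to the Lovász number [13, 14]. The new step is Lemma C.1, which replaces the correlation matrix by its zero pattern. Subspace packings and the game graph come from the study of entangled strategies [15]. Our uncomputability proof uses $\mathrm{MIP}^*=\mathrm{RE}$ [16], and [17] proves related hardness for independent set games.

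## 3 Preliminaries

We write $\mathrm{TC}$ for the Kullback–Leibler divergence from a joint law to the product of its marginals, in nats. We set $\mathrm{mmse}(X\mid U)=\mathbb E\|X-\mathbb E[X\mid U]\|^2$. The symbol $\preceq$ denotes the semidefinite order. For a graph $G$, $\alpha(G)$ is the independence number and $\vartheta(G)$ is the Lovász number. Sums over $j\sim k$ run over **ordered** adjacent pairs.

**Multi-view Representations.** Let $X=(X^{(1)},\dots,X^{(m)})$, with $m\ge2$, be centered and square integrable. The next definition formalizes the stochastic encoders of [1].

**Definition 3.1.** A *representation* $Z=(C,U^{(1)},\dots,U^{(m)})$ satisfies
$$(C,U^{(j)})=\phi^{(j)}(X^{(j)},\omega_j)\quad\text{almost surely for each }j,$$
where the seeds $\omega_j$ are independent of each other and of $X$. It is *disentangled* if $\mathrm{TC}(Z)=0$.

**Reconstruction Risk.** Define
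$$D(Z)=\sum_{j=1}^m\mathrm{mmse}(X^{(j)}\mid C,U^{(j)}),\qquad D^*(X)=\inf_{\mathrm{TC}(Z)=0}D(Z).$$
Thus $D(Z)/m$ is the population risk $L_{rec}$ of [1], under squared loss and optimal decoding. Requiring one decoder for all views does not change $D^*$, since $U^{(j)}$ may include the index $j$.

**Separable Gaussian Setting.** Let $R=(\rho_{jk})$ be a positive definite correlation matrix, and let
$$X^{(j)}=\sqrt{w_j}\,\xi_j,\qquad w_j>0,\qquad(\xi_1,\dots,\xi_m)\sim N(0,R\otimes I_d).$$
For $d=1$ this includes every nonsingular centered Gaussian law. The *correlation graph* $G$ joins distinct $j,k$ when $\rho_{jk}\ne0$.

When all $w_j=1$, we measure retained variance in units of one view:
$$B(Z)=m-D(Z)/d,\qquad B_d^*(R)=m-D^*(X)/d.$$
The *equicorrelated model* has all $w_j=1$ and $\rho_{jk}=\rho\in(0,1)$ for $j\neq k$. It describes independently corrupted copies of one Gaussian signal.

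**Presumption.** Encoders are arbitrary measurable maps into standard Borel spaces. Our lower bounds therefore hold for every architecture and training procedure. The constructions can be approximated by finite codes, since quantizing each component separately preserves independence.

## 4 Reconstruction Limits for Disentangled Representations

We treat exact independence first, and then approximate independence, common parts, and general pairs of views. All proofs are in the Appendix.

### 4.1 Exact Risk for Multi-view Reconstruction

**Theorem 4.1.** *For scalar Gaussian views with any nonsingular covariance,*
$$D^*(X)=\min\Big\{\sum_{j\in\mathcal C}\operatorname{Var}(X^{(j)}):\ \mathcal C\text{ is a vertex cover of }G\Big\}.$$
*The optimum is attained by discarding the views in a minimizing cover and keeping the others unchanged.*

**Remark 4.2.** Nonlinear codes of correlated views can be independent and both nontrivial. An example is the pair $|X^{(1)}|$ and $\operatorname{sign}X^{(2)}$. Theorem 4.1 says that no such device improves on deleting views. Its proof needs only that the optimal reconstructions be pairwise uncorrelated. Every graph is a correlation graph, so computing $D^*$ is NP-hard.

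**Remark 4.3.** With unit variances and all correlations nonzero, every disentangled representation has $L_{rec}\ge1-1/m$, while predicting zero has risk $1$. The ideal representation of [1] thus becomes asymptotically useless for reconstruction as views are added, whatever its generalization gap.

Vector views can divide the available directions among themselves. Define the real, fixed-dimensional version of the projective packing number [15]:
$$\alpha_d(G)=\max\Big\{\frac1d\sum_j\dim E_j:\ E_j\subseteq\mathbb R^d\text{ are subspaces},\ E_j\perp E_k\text{ for }j\sim k\Big\}.$$

**Theorem 4.4.** *In the separable Gaussian setting with all $w_j=1$, the following hold.*

*(a) For every $R$ and $d$,*
$$\alpha(G)\le\alpha_d(G)\le B_d^*(R)\le\vartheta(G).$$

*(b) For every $G$ and $d$ there is $\rho_0>0$ such that $B_d^*(R)=\alpha_d(G)$ whenever $R$ has graph $G$ and $\max_{j\ne k}|\rho_{jk}|\le\rho_0$.*

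*(c) No algorithm approximates $\sup_dB_d^*(R)$ within $1/20$ for all rational $R$.*

**Remark 4.5.** Perfect graphs satisfy $\alpha=\vartheta$ [13], so (a) is exact for them in every dimension. In the equicorrelated model, $B_d^*=1$ for all $m$, $d$ and $\rho$. The dimension $d$ may also be read as a number of independent samples encoded together, so block coding does not help in that model.

### 4.2 Bounds under Approximate Independence

In practice total correlation is penalized rather than set to zero. The next theorem covers this case.

**Theorem 4.6.** *In the setting of Theorem 4.4, suppose that $G$ has an edge. Let $\beta=\alpha(G)$ if $d=1$, and $\beta=\vartheta(G)$ otherwise. Every representation with $B=B(Z)\ge\beta$ satisfies*
$$\mathrm{TC}(Z)\ge\frac{d\,y^2}{4(1+y)},\qquad y=\frac{B(B-\beta)}{\beta\big(\sum_{j\sim k}\rho_{jk}^{-2}\big)^{1/2}}.$$
*In the equicorrelated model with $\rho\le1/2$, this gives*
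$$\mathrm{TC}(Z)\ge\frac15\Big(\frac{B(B-1)}{m(m-1)}\Big)^2\,\mathrm{TC}(X^{(1)},\dots,X^{(m)}).$$

**Remark 4.7.** The factor in the second bound involves neither $d$ nor $\rho$. Retaining a fraction $1/m+c$ of the variance forces the codes to keep a fraction at least $c^4/5$ of the original dependence. The constant $1/4$ in the first bound is optimal. Indeed, for equicorrelated views and $U^{(j)}=X^{(j)}$, both sides are asymptotic to $dm(m-1)\rho^2/4$ as $\rho\to0$.

### 4.3 Exact Risk with a Common Component

Nonsingular Gaussian views have no nontrivial common part. We now give them one.

**Theorem 4.8.** *Let $X\sim N(0,\Gamma)$, where $\Gamma$ is any positive definite matrix and the views have arbitrary dimensions. Let $S\sim N(0,1)$ be independent of $X$, and put $\widetilde X^{(j)}=(S,X^{(j)})$. Then*
$$D^*(\widetilde X)=\min\Big\{\sum_j\operatorname{tr}(\Gamma_{jj}-\Gamma_{jj}M_j\Gamma_{jj}):\ 0\preceq\operatorname{diag}(M_1,\dots,M_m)\preceq\Gamma^{-1}\Big\}.$$
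*If $C$ is required to determine $S$, the infimum is instead $D^*(X)$. For equicorrelated $X$, the two values are respectively*
$$(m-1)d\cdot\frac{m\rho}{1+(m-1)\rho}\qquad\text{and}\qquad(m-1)d.$$

**Remark 4.9.** The two requirements on the ideal representation work against each other. Leaving the low-order digits of $S$ out of $C$ costs arbitrarily little. Those digits then give the encoders shared noise with which to cancel the remaining dependence. Extracting the whole Gács–Körner part removes this option, and multiplies the error by a factor that diverges as $\rho\to0$.

### 4.4 Bounds for General Pairs of Views

For two views of any law, let $Tg=\mathbb E[g(X^{(2)})\mid X^{(1)}]$ act on centered square-integrable functions. Orthonormal families $f_1,\dots,f_k$ and $g_1,\dots,g_k$ are *leading canonical functions* if
$$Tg_i=\sigma_if_i,\qquad T^*f_i=\sigma_ig_i,\qquad\sigma_1\ge\dots\ge\sigma_k>0,$$
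and $\|Tg\|\le\sigma_k\|g\|$ whenever $g\perp g_1,\dots,g_k$. They exist whenever $T$ is compact of rank at least $k$.

**Theorem 4.10.** *If $U^{(1)}$ and $U^{(2)}$ are independent, then leading canonical functions satisfy*
$$\sum_{i=1}^k\Big(\mathrm{mmse}(f_i\mid U^{(1)})+\mathrm{mmse}(g_i\mid U^{(2)})\Big)\ge k.$$
*Equality holds when one view is kept and the other is discarded.*

Now consider Gaussian views in $\mathbb R^d$ with identity covariances and cross-covariance $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$, where $1>\sigma_1\ge\dots\ge\sigma_d>0$. Independent linear codes $L_1X^{(1)}$ and $L_2X^{(2)}$ satisfy $L_1\Sigma L_2^\top=0$. Their ranks sum to at most $d$, so the best linear error is $d$.

**Theorem 4.11.** *For these views:*

*(a) $1\le D^*\le d$, and $D^*=d$ whenever $\sigma_d\ge\sigma_1^2$.*

*(b) If $0<\rho<1$ and $0<\sigma<\rho^2/\sqrt2$, the spectrum $(\rho,\dots,\rho,\sigma)$ has $D^*<d$ for all sufficiently large $d$.*

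*(c) For fixed $d\ge2$ and $\sigma_1$, we have $D^*\to1$ as $\sigma_2\to0$.*

**Remark 4.12.** By (b), the dimension-free condition in (a) is sharp within a factor $\sqrt2$. By (c), nonlinear encoders can reduce the error by a factor approaching $d$. In both constructions, nonlinear functions of strongly correlated coordinates cancel the dependence of weakly correlated ones.

## 5 Numerical Examples

The following values are evaluated from the theorems, without simulation.

**Weakly Correlated Views.** Take ten equicorrelated views with $\rho=0.01$. The best disentangled representation loses $90\%$ of their variance. Adding a shared coordinate and extracting it fully leaves this error unchanged. Withholding its low-order digits reduces the error to about $8.3\%$ of the same variance.

**A Gain from Dimension.** There are 18 vectors in $\mathbb R^4$ forming nine orthogonal bases, with each vector in exactly two bases [18]. Let $G$ join vectors that share a basis, and let $R$ have graph $G$. Each basis is a clique, so its four views together retain at most one unit by Theorem 4.4(a). Double counting gives $B_d^*\le9/2$, and the 18 lines attain this value for $d=4$. Since $B_1^*=\alpha(G)$ is an integer, $B_1^*\le4<B_4^*=9/2$.

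## 6 Conclusion

For separable Gaussian views, the cost of disentanglement is governed by which views are correlated, and it does not vanish as the correlations weaken. A hidden common variable, or a wide spread of canonical correlations, can reduce the cost substantially.

These results concern squared loss and the per-view decoders of [1]. We leave three questions open: whether $B_d^*=\alpha_d(G)$ for every $R$, what the best trade-off in Theorem 4.6 is, and where the exact threshold in Theorem 4.11 lies.

# Appendix

## A Additional Lemmas

**Lemma A.1 (Mehler's formula).** *Let $(h_\nu)_{\nu\in\mathbb N_0^d}$ be the orthonormal Hermite basis for $N(0,I_d)$. If $\xi,\zeta$ are jointly Gaussian standard vectors with cross-covariance $\operatorname{diag}(r_1,\dots,r_d)$, then $\mathbb E[h_\nu(\xi)h_\mu(\zeta)]=\mathbf 1_{\nu=\mu}\prod_ir_i^{\nu_i}$.*

**Lemma A.2 [13].** *$\vartheta(G)$ is the minimum of the largest eigenvalue over symmetric matrices whose entries equal $1$ on the diagonal and on nonadjacent pairs.*

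A two-player game is *synchronous* if, on equal questions, it accepts exactly the equal answers.

**Lemma A.3 ([16], with perfect strategies in the form of [19]).** *From a Turing machine one can compute a finite synchronous game with the following properties.*

- *If the machine halts, there are projections $P_{qa}$ on a nonzero finite-dimensional complex Hilbert space such that $\sum_aP_{qa}=I$ for every question $q$. Moreover, $P_{qa}P_{q'a'}=0$ whenever $(q,q')$ is asked with positive probability and the answers $(a,a')$ are rejected.*
- *Otherwise, every finite-dimensional entangled strategy wins with probability at most $1/2$.*

**Lemma A.4.** *If $(X^{(1)},X^{(2)})$ is a nonsingular Gaussian vector, then $C$ is almost surely constant.*

*Proof.* The joint law of $(X^{(1)},\omega_1)$ and $(X^{(2)},\omega_2)$ has the same null sets as the product of their laws. The two outputs for $C$ therefore agree almost surely under the product law as well. There they are independent, so they are constant. ∎

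## B Proof Sketch

The proofs of Theorems 4.1, 4.4 and 4.6 share three steps.

**Step 1.** Expand the reconstructions in Hermite polynomials. The linear coefficient is the explained covariance, and it also limits the energy of the higher coefficients.

**Step 2.** Divide the covariance of adjacent reconstructions by $\rho_{jk}$. The linear terms now see only the graph. The higher terms see positive integer entrywise powers of $R$, which are positive semidefinite.

**Step 3.** Bound the resulting quadratic form by a graph parameter.

## C Proof of Theorems 4.1 & 4.4 [Exact Risk for Multi-view Reconstruction]

By Lemma A.4, $C$ is constant. Write $\tau=\frac1d\operatorname{tr}$, and set
$$\hat\xi_j=\mathbb E[\xi_j\mid U^{(j)}],\qquad A_j=\mathbb E[\hat\xi_j\hat\xi_j^\top]=\mathbb E[\hat\xi_j\xi_j^\top],\qquad K_{jk}=\mathbb E[\hat\xi_j\hat\xi_k^\top].$$
Then $0\preceq A_j\preceq I$ and $D(Z)=\sum_jw_j(d-\operatorname{tr}A_j)$. If $Z$ is disentangled, $K_{jk}=0$ for $j\ne k$.

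### C.1 From Correlations to the Graph

**Lemma C.1.** *For every representation and every $x\in\mathbb R^m$,*
$$\sum_jx_j^2A_j^2+\sum_{j\sim k}x_jx_kA_jA_k\ \preceq\ \sum_jx_j^2A_j+\sum_{j\sim k}x_jx_k\frac{K_{jk}}{\rho_{jk}}.\tag{1}$$
*If $j\sim k$ and $K_{jk}=0$, then for all $u,v\in\mathbb R^d$,*
$$|u^\top A_jA_kv|\le|\rho_{jk}|\sqrt{u^\top(A_j-A_j^2)u}\,\sqrt{v^\top(A_k-A_k^2)v}.\tag{2}$$

*Proof.* The centered function $F_j=\mathbb E[\hat\xi_j\mid\xi_j]$ has a Hermite expansion
$$F_j=A_j\xi_j+\sum_{|\nu|\ge2}c_{j\nu}h_\nu(\xi_j),\qquad c_{j\nu}\in\mathbb R^d.$$
Jensen's inequality gives $\mathbb E[F_jF_j^\top]\preceq A_j$. By Parseval's identity,
$$\sum_{|\nu|\ge2}c_{j\nu}c_{j\nu}^\top\preceq A_j-A_j^2.\tag{3}$$
In particular, all series below converge absolutely.

The seeds are independent, so $K_{jk}=\mathbb E[F_jF_k^\top]$ for $j\neq k$. For $j\sim k$, Lemma A.1 gives
$$\frac{K_{jk}}{\rho_{jk}}-A_jA_k=\sum_{|\nu|\ge2}\rho_{jk}^{|\nu|-1}c_{j\nu}c_{k\nu}^\top.\tag{4}$$
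Cauchy–Schwarz and (3) now give (2).

The right side of (4) vanishes for distinct nonadjacent $j,k$, because $|\nu|-1\ge1$. Hence
$$\sum_{j\sim k}x_jx_k\Big(\frac{K_{jk}}{\rho_{jk}}-A_jA_k\Big)=\sum_{|\nu|\ge2}\sum_{j,k}\rho_{jk}^{|\nu|-1}(x_jc_{j\nu})(x_kc_{k\nu})^\top-\sum_jx_j^2\sum_{|\nu|\ge2}c_{j\nu}c_{j\nu}^\top.$$
By the Schur product theorem, each matrix $(\rho_{jk}^{|\nu|-1})_{j,k}$ is positive semidefinite. So is the first term on the right. Applying (3) to the second term proves (1). ∎

### C.2 Completing the Proof of Theorem 4.1

Let $\alpha_w$ be the largest total weight of an independent set. For $z\in[0,\infty)^m$, put
$$\Psi(z)=2\sum_j\sqrt{w_j}\,z_j-\sum_jz_j^2-\sum_{j\sim k}z_jz_k.$$
If $j\sim k$, then $\Psi$ is affine in the direction $e_j-e_k$. When $z_j,z_k>0$, we can therefore move all the mass of one to the other without decreasing $\Psi$. After finitely many moves, the support is an independent set. Since $2\sqrt{w_j}z_j-z_j^2\le w_j$, we obtain
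$$\Psi(z)\le\alpha_w.\tag{5}$$

For a disentangled representation, take $x_j=\sqrt{w_j}$ in (1) and $z_j=\sqrt{w_j}A_j$ in (5). This gives
$$\sum_jw_jA_j\le\Psi(z)\le\alpha_w.$$
Thus $D(Z)\ge\sum_jw_j-\alpha_w$, which is the minimum weight of a vertex cover.

The views in an independent set are jointly Gaussian and uncorrelated, hence independent. Keeping a heaviest such set attains the bound. ∎

### C.3 Completing the Proof of Theorem 4.4

**(a)** Assigning $\mathbb R^d$ to an independent set, and $\{0\}$ elsewhere, shows that $\alpha\le\alpha_d$. Given a packing, let $U^{(j)}$ be the projection of $\xi_j$ onto $E_j$. These codes are jointly Gaussian and uncorrelated, so $\alpha_d\le B_d^*$.

For the upper bound, subtract an optimal matrix in Lemma A.2 from $\vartheta I$. The result $P$ is positive semidefinite, has diagonal $\vartheta-1$, and equals $-1$ on distinct nonadjacent pairs. All its entries are at most $\vartheta-1$.

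The matrix $N_{jk}=\tau(A_jA_k)$ is positive semidefinite and entrywise nonnegative. For any representation, $B=\tau(\sum_jA_j)$ therefore satisfies
$$B^2\le\sum_{j,k}N_{jk}\le\sum_{j,k}(1+P_{jk})N_{jk}\le\vartheta\Big(\sum_jN_{jj}+\sum_{j\sim k}N_{jk}\Big).$$
For $d=1$, the resulting bound on $B^2$ also holds with $\alpha$ in place of $\vartheta$. To see this, put $z_j=tA_j$ in (5) and optimize over $t\ge0$.

Taking the trace of (1) with all $x_j=1$, and with $\beta$ as in Theorem 4.6, we get
$$\frac{B^2}{\beta}-B\le\sum_{j\sim k}\frac{\tau(K_{jk})}{\rho_{jk}}.\tag{6}$$
For disentangled $Z$ the right side is zero. Hence $B\le\beta\le\vartheta$.

**(b)** Suppose the claim fails. Then there is a sequence of matrices $R\to I$ with graph $G$, and of disentangled representations with
$$\sum_j\operatorname{tr}A_j>d\,\alpha_d.\tag{7}$$
Choose an orthonormal eigenbasis of each $A_j$. Pass to a subsequence along which all $md$ eigenvalues and eigenvectors converge.

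If $u,v$ are eigenvectors at adjacent vertices $j,k$, with positive eigenvalues $\lambda,\mu$, then (2) gives
$$|\langle u,v\rangle|\le|\rho_{jk}|\sqrt{\frac{(1-\lambda)(1-\mu)}{\lambda\mu}}.\tag{8}$$
Let $\mathcal P$ index the eigenvalues with positive limits. By (8), their limiting eigenvectors span a packing, so $|\mathcal P|\le d\alpha_d$. Taking limits in (7) gives the reverse inequality. Consequently (7) becomes
$$\sum_{i\notin\mathcal P}\lambda_i>\sum_{i\in\mathcal P}(1-\lambda_i)\ge0.$$

Let $\lambda>0$ be the largest eigenvalue outside $\mathcal P$. Along a further subsequence its index is fixed, with eigenvector $u$ at vertex $j$. Every eigenvalue $\mu$ indexed by $\mathcal P$ satisfies $1-\mu\le md\lambda$. If its eigenvector $v$ lies at a neighbor $k$ of $j$, then (8) gives
$$|\langle u,v\rangle|\le|\rho_{jk}|\sqrt{md/\mu}\longrightarrow0.$$
Also, $u$ is orthogonal to the other eigenvectors at $j$. Adding its limit produces a packing of total dimension $d\alpha_d+1$, a contradiction.

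**(c)** Take the game of Lemma A.3, with $t$ questions. Let the $m$ vertices of $G$ be its question–answer pairs. Join two distinct vertices if they have the same question, or if, in either order, they are asked with positive probability and rejected. Set $\rho_{jk}=m^{-2}$ on edges. This defines a positive definite $R$ by diagonal dominance.

If the machine halts, the ranges of the $P_{qa}$, regarded as real subspaces, give $\alpha_d\ge t$ for some $d$. Hence $\sup_dB_d^*\ge t$.

Otherwise, take any $d$ and any disentangled representation. Put $A_q=\sum_aA_{(q,a)}$. Applying (1) to the indicator of the clique belonging to $q$ gives $A_q^2\preceq A_q$, so $A_q\preceq I$. It follows that $\tau(I-A_q)\le t-B$.

Let two players share a maximally entangled state of local dimension $d$. On question $q$, each measures with the operators $A_{(q,a)}$ and $I-A_q$, and answers arbitrarily on the last outcome. The operators are real and symmetric, so outcomes $j,k$ occur with probability $\tau(A_jA_k)$. On an edge, this is at most $1/(4m^2)$ by (2).

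The players therefore lose with probability at most $2(t-B)+1/4$. This must be at least $1/2$, so $B\le t-1/8$. An approximation within $1/20$ would decide the halting problem. ∎

## D Proof of Theorem 4.6 [Approximate Independence]

Let $\Lambda$ have entries $1/\rho_{jk}$ on edges and zero elsewhere. Put $\Phi(\xi)=\sum_{j,k}\Lambda_{jk}\langle\xi_j,\xi_k\rangle/\|\Lambda\|_F$. By (6), $\mathbb E\Phi(\hat\xi)\ge dy$.

Let $\mathbb E_0$ denote expectation when the pairs $(\xi_j,U^{(j)})$ are independent with their original marginal laws. The Donsker–Varadhan inequality gives, for $0\le s<1$,
$$\mathrm{TC}(Z)\ge\frac{sdy}2-\log\mathbb E_0\,e^{s\Phi(\hat\xi)/2}.$$
Since $\Lambda$ has zero diagonal, $\Phi(\hat\xi)=\mathbb E_0[\Phi(\xi)\mid U^{(1)},\dots,U^{(m)}]$. The eigenvalues $z_i$ of $s\Lambda/\|\Lambda\|_F$ satisfy $\sum_iz_i=0$ and $\sum_iz_i^2=s^2$. Jensen's inequality and Gaussian integration yield
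$$\log\mathbb E_0\,e^{s\Phi(\hat\xi)/2}\le-\frac d2\sum_i\log(1-z_i)\le\frac{ds^2}{4(1-s)}.$$
The last step uses $-\log(1-z)\le z+z^2/(2(1-s))$ for $|z|\le s$. Choosing $s=y/(1+y)$ proves the first claim.

In the equicorrelated model, $\beta=1$ and
$$y=\kappa\rho\sqrt{m(m-1)},\qquad\kappa=\frac{B(B-1)}{m(m-1)}\le1.$$
The fraction of one view's variance explained by $k$ other views is $r_k=k\rho^2/(1+(k-1)\rho)$. It increases with $k$ and is at most $\rho\le1/2$. The chain rule gives
$$\mathrm{TC}(X^{(1)},\dots,X^{(m)})=-\frac d2\sum_{k=1}^{m-1}\log(1-r_k)\le d(m-1)r_m=\frac{dm(m-1)\rho^2}{1+(m-1)\rho}.$$
Finally, $1+y\le1+(m-\frac12)\rho\le\frac54(1+(m-1)\rho)$. Together these prove the second claim. ∎

## E Proof of Theorem 4.8 [Common Component]

**Lower bound.** Let $Z$ be disentangled. Applying Lemma A.4 conditionally on $S$ shows that $C$ is a function of $S$. Given $C$, the vectors $\hat X_j=\mathbb E[X^{(j)}\mid C,U^{(j)}]$ are therefore centered and independent. In particular, they are uncorrelated.

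Put $V_j=\Gamma_{jj}^{-1}\hat X_j$ and $M_j=\operatorname{Cov}(V_j)$. The stacked vector $V$ has covariance $M=\operatorname{diag}(M_1,\dots,M_m)$.

The Gaussian residual $X-\Gamma_{\cdot j}\Gamma_{jj}^{-1}X^{(j)}$ is independent of $(S,X^{(j)},\omega_j)$, and hence of $V_j$. Since $\mathbb E[X^{(j)}V_j^\top]=\Gamma_{jj}M_j$, we get $\mathbb E[XV^\top]=\Gamma M$. Thus
$$0\preceq\operatorname{Cov}(\Gamma^{-1}X-V)=\Gamma^{-1}-M.$$
The error on $X^{(j)}$ is $\operatorname{tr}(\Gamma_{jj}-\Gamma_{jj}M_j\Gamma_{jj})$, which proves the lower bound.

**Upper bound.** Let $M$ be feasible. Since $0\preceq\Gamma^{1/2}M\Gamma^{1/2}\preceq I$, we have $M-M\Gamma M\succeq0$.

Set $C=\lfloor S/\varepsilon\rfloor$. The conditional distribution function of $S$ given $C$, evaluated at $S$, is uniform and independent of $(C,X)$. From this uniform variable, every encoder generates the same vector $W\sim N(0,M-M\Gamma M)$. Define
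$$U^{(j)}=M_jX^{(j)}+W_j.$$
These codes are jointly Gaussian, have block diagonal covariance $M$, and are jointly independent of $C$. So $Z$ is disentangled.

Decoding $X^{(j)}$ by $\Gamma_{jj}U^{(j)}$ gives error $\operatorname{tr}(\Gamma_{jj}-\Gamma_{jj}M_j\Gamma_{jj})$. Decoding $S$ by $\varepsilon C$ adds at most $m\varepsilon^2$ in total. Let $\varepsilon\to0$.

**Maximal common part.** Suppose $C$ determines $S$, so that conditioning on $C$ is conditioning on $S$. For almost every $s$, fixing $S=s$ gives a disentangled representation of $X$. The error is therefore at least $D^*(X)$. Conversely, $C=S$ can be combined with any disentangled representation of $X$.

**Equicorrelated model.** Test $M\preceq R^{-1}\otimes I_d$ on the vectors $\mathbf 1\otimes e_i$ and sum over $i$. As $M$ is block diagonal, this gives $\operatorname{tr}M\le dm/(1+(m-1)\rho)$. The matrix $M=I/(1+(m-1)\rho)$ is feasible and attains equality. This yields the first value. The second follows from Theorem 4.4(a). ∎

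## F Proof of Theorems 4.10 & 4.11 [General Pairs of Views]

### F.1 Proof of Theorem 4.10

Let $\hat f_i=\mathbb E[f_i\mid U^{(1)}]$, $\hat g_i=\mathbb E[g_i\mid U^{(2)}]$ and $v_i=\mathbb E[\hat g_i\mid X^{(2)}]$. Put $\mathcal V=\operatorname{span}(v_1,\dots,v_k)$. We write $P_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, and $\Pi_f,\Pi_g$ for those onto the spans of the $f_i$ and the $g_i$.

First,
$$\|\hat g_i\|^2=\langle v_i,g_i\rangle\le\|v_i\|\,\|P_{\mathcal V}g_i\|\le\|\hat g_i\|\,\|P_{\mathcal V}g_i\|.$$
So $\mathrm{mmse}(g_i\mid U^{(2)})\ge1-\|P_{\mathcal V}g_i\|^2$.

Second, $U^{(1)}-X^{(1)}-X^{(2)}-U^{(2)}$ is a Markov chain with independent ends. Hence $\langle\hat f_i,Tv_l\rangle=\mathbb E[\hat f_i\hat g_l]=0$ for all $i,l$. So $\mathrm{mmse}(f_i\mid U^{(1)})\ge\|P_{T\mathcal V}f_i\|^2$.

It remains to prove
$$\sum_i\|P_{T\mathcal V}f_i\|^2\ge\sum_i\|P_{\mathcal V}g_i\|^2.\tag{9}$$
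By the singular value decomposition, $\mathcal V$ has an orthonormal basis $(e_l)$ whose images $Te_l$ are orthogonal. Put $p_l=\|\Pi_ge_l\|^2$. Since $\Pi_fT=T\Pi_g$,
$$\|\Pi_fTe_l\|^2\ge\sigma_k^2p_l,\qquad\|(I-\Pi_f)Te_l\|^2\le\sigma_k^2(1-p_l).$$
If $p_l>0$, then $Te_l\neq0$ and $\|\Pi_fTe_l\|^2/\|Te_l\|^2\ge p_l$. Summing over these $l$ gives (9). ∎

### F.2 From Approximate to Exact Independence

The next lemma uses one correlated pair of coordinates to cancel a small dependence between two finite codes. The first encoder can still describe its coordinate almost perfectly.

**Lemma F.1.** *Let $(\xi,\zeta)$ be a standard Gaussian pair with correlation $r\in(0,1)$. For every $q\ge2$ and $\eta\in(0,1)$ there is $\delta>0$ with the following property. Suppose $(J_1,J_2)\in[q]^2$ is independent of $(\xi,\zeta)$, and*
$$\Delta(a,b)=\mathbb P(J_1=a,J_2=b)-\mathbb P(J_1=a)\mathbb P(J_2=b)$$
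*satisfies $\max|\Delta|\le\delta$. Then, using private seeds, one can compute $(Q,J_1')$ from $(\xi,J_1)$ and $J_2'$ from $(\zeta,J_2)$ so that $(Q,J_1')$ is independent of $J_2'$, and*
$$\mathrm{mmse}(\xi\mid Q)\le\eta,\qquad\mathbb P(J_i'\ne J_i)\le2\eta\quad(i=1,2).$$

*Proof.* Divide $\mathbb R$ into cells of length $\varepsilon$, and let $\varphi$ be the standard normal density. With probability $\inf_{\text{cell}}\varphi/\varphi(\xi)$, let $Q$ be the cell containing $\xi$. Otherwise let $Q=*$. Given any value $Q\ne*$, the variable $\xi$ is uniform on that cell. As $\varepsilon\to0$, we have $\mathbb P(Q=*)\to0$. Fix $\varepsilon$ so that
$$\mathbb P(Q=*)\le\eta,\qquad\mathrm{mmse}(\xi\mid Q)\le\varepsilon^2+\mathbb E[\xi^2\mathbf 1_{Q=*}]\le\eta.$$

For $a\in[q]$, put $s_a=\sin(2\pi a\xi/\varepsilon)$ and $\bar s=\frac1q\sum_as_a$. On $\{Q\ne*\}$,
$$\mathbb E[s_a\mid Q]=0,\qquad\mathbb E[s_as_{a'}\mid Q]=\tfrac12\mathbf 1_{a=a'}.$$
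Since $\mathbb Es_a=0$, also $\mathbb E[s_a\mid Q=*]=0$.

The variable $\zeta/r$ equals $\xi$ plus independent centered Gaussian noise. So a suitable constant multiple $t_a$ of $\sin(2\pi a\zeta/(r\varepsilon))$ satisfies $\mathbb E[t_a\mid\xi,Q]=s_a$. Each $t_a$ is bounded.

If $Q=*$, set $J_1'=1$. Otherwise draw $J_1'=a$ with probability
$$(1-\eta)\mathbf 1_{J_1=a}+\frac\eta q+\frac\eta{2q}(s_a-\bar s).$$
In all cases, draw $J_2'=b$ with probability
$$(1-\eta)\mathbf 1_{J_2=b}+\frac\eta q-\frac{4q(1-\eta)^2}{\eta}\sum_{a'}\Delta(a',b)\,t_{a'}.$$
The last term of the first expression has absolute value at most $\eta/q$. Choose $\delta$ so that the same holds for the second. The rows and columns of $\Delta$ sum to zero, so both expressions are probability distributions. They satisfy $\mathbb P(J_i'\ne J_i)\le2\eta$.

Given $Q$, the two last terms are centered and jointly independent of $(J_1,J_2)$. Thus $J_2'$ is independent of $Q$. On $\{Q\ne*\}$, the conditional covariance of $\mathbf 1_{J_1'=a}$ and $\mathbf 1_{J_2'=b}$ equals
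$$(1-\eta)^2\Big[\Delta(a,b)-\sum_{a'}\Delta(a',b)\big(\mathbf 1_{a=a'}-\tfrac1q\big)\Big]=0.$$
On $\{Q=*\}$, the code $J_1'$ is constant. So $J_1'$ and $J_2'$ are independent given $Q$, which completes the proof. ∎

We will use one consequence. Fix a decoder on $[q]$ and a target with bounded fourth moment. By Cauchy–Schwarz, replacing $J_i$ with $J_i'$ increases the mean squared error by $O(\sqrt\eta)$. The constant depends only on the decoder and the moment bound.

### F.3 Completing the Proof of Theorem 4.11

**(a)** By Lemma A.4, $C$ is constant. By Lemma A.1, the singular values of $T$ are $\prod_i\sigma_i^{\nu_i}$ for $\nu\ne0$. The first coordinates are therefore always a leading canonical pair. If $\sigma_d\ge\sigma_1^2$, all $d$ coordinates are leading. Theorem 4.10 gives the lower bounds, and keeping one view gives $D^*\le d$.

**(b)** Let $d=n+2$, and write the views as $(\xi,x,x')$ and $(\zeta,y,y')$, with $x,y\in\mathbb R^n$. The scalar pair $(x',y')$ has correlation $\sigma$, and all other coordinate pairs have correlation $\rho$. Put
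$$r_1=\sqrt2(\|x\|-\sqrt n),\qquad r_2=\sqrt2(\|y\|-\sqrt n),\qquad\Theta=x/\|x\|.$$
The law of $(x,y)$ is invariant under simultaneous rotations, so $\Theta$ is independent of $(r_1,r_2)$.

By the central limit theorem and the delta method, $(r_1,r_2)$ converges in law to a standard Gaussian pair with correlation $\rho^2$. Their fourth moments are bounded uniformly in $n$, since $|r_1|\le\sqrt{2/n}\,\big|\|x\|^2-n\big|$ and similarly for $r_2$.

For $t>0$, set $u=t\sigma/\rho^2$ and
$$L_1=r_1+tx',\qquad L_2=y'-ur_2.$$
In the Gaussian limit, their covariance is $t\sigma-u\rho^2=0$, so they are independent. In that limit,
$$\tfrac12\mathrm{mmse}(r_1\mid L_1)+\mathrm{mmse}(x'\mid L_1)+\mathrm{mmse}(y'\mid L_2)=1-\frac{t^2}{2(1+t^2)}+\frac{u^2}{1+u^2}.$$
Since $\sigma^2/\rho^4<1/2$, we can fix a small $t$ for which this is below $1$.

Choose finite interval quantizers $J_i$ of $L_i$, and decoders $\hat r_1,\hat x',\hat y'$, whose corresponding weighted error in the limit is $1-3\gamma$ for some $\gamma>0$. Weak convergence and the moment bounds show that this error is at most $1-2\gamma$ for large $n$. Weak convergence also gives $\Delta\to0$.

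Fix a small $\eta$. For large $n$, apply Lemma F.1 with the pair $(\xi,\zeta)$, and set
$$U^{(1)}=(\Theta,Q,J_1'),\qquad U^{(2)}=J_2'.$$
These codes are independent, because $\Theta$ is independent of $(Q,J_1',J_2')$.

Decode $x$ by $(\sqrt n+\hat r_1/\sqrt2)\Theta$, which has squared error $(r_1-\hat r_1)^2/2$. Decode $\xi$ from $Q$, and decode $(\zeta,y)$ by zero. The total error is at most
$$(n+1)+(1-2\gamma)+\eta+O(\sqrt\eta),$$
with a constant independent of $n$. For $\eta$ small enough, this is at most $d-\gamma$.

**(c)** Fix $\gamma>0$. Let $J_1,J_2$ be finite quantizations of coordinates $2,\dots,d$ of the two views, each with mean squared error at most $\gamma$. As $\sigma_2\to0$, the joint law of these two blocks converges in total variation to the product law. Hence $\Delta\to0$.

Apply Lemma F.1 with the first coordinate pair, and take $U^{(1)}=(Q,J_1')$ and $U^{(2)}=J_2'$. Decoding the first coordinate of the second view by zero costs $1$. Therefore
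$$\limsup_{\sigma_2\to0}D^*\le1+2\gamma+\eta+O(\sqrt\eta).$$
Let $\eta\to0$ and then $\gamma\to0$. Part (a) gives the matching lower bound. ∎
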